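\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
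\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\mix}{\mathrm{mix}}

\title{Optimal compression of kernel matrices by interpolets\\
on scattered data in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel interpolation at $N$ quasi-uniform, unstructured sites in a
bounded Lipschitz domain in $\R^d$. The kernel has the native space $H^s$,
$s>d/2$, and satisfies standard estimates of smoothness $\mu>s$ away from the
diagonal. For $\mu>2s$, we compute the interpolant to discretization accuracy,
including the doubled $L^2$-rate, with $\mathcal{O}(N)$ kernel evaluations and
arithmetic operations. Harbrecht and Rosi obtained such a compression for
regular grids on an interval. The condition $\mu>2s$ is optimal: for
$s<\mu\le 2s$, every deterministic method with the doubled rate needs at least
of order $N^{2s/\mu}(\log N)^{d/\mu}$ kernel evaluations in the worst case, and
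our scheme reaches the exponent $2s/\mu$ up to an arbitrarily small loss. For
$\mu>2s$, the cost remains linear on sparse grids of level $J$ with $n$
factors. There, we lower the logarithmic factor in the error bound from
$J^{n-1}$ to $J^{(n-1)/2}$ for all rates $s\le t<2s$. This factor, and the
factor $J^{n-1}$ at $t=2s$, are sharp for sparse grid kernel interpolation.
\end{abstract}

\section{Introduction}
Kernel interpolation is a standard way to build a surrogate from scattered
data. It needs no mesh, it gives the posterior mean of a Gaussian process, and
its error is well understood, see \cite{W05}. If the native space is $H^s$ and
the sites have fill distance $h$, the $L^2$-error is of order $h^s$, and it
improves up to $h^{2s}$ for more regular data \cite{Schaback,SK}.

The difficulty is the linear system, which is dense and ill-conditioned. For
$N$ scattered sites in $\R^d$, samplets leave $\mathcal{O}(N\log N)$ matrix
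entries at a fixed relative accuracy in the Frobenius norm \cite{HM,AKMW26}.
Their combination with multiscale interpolation costs $\mathcal{O}(N\log^2N)$
operations \cite{AKMW24}. For Green's functions of elliptic operators, sparse
Cholesky factors of accuracy $\epsilon$ are obtained with
$\mathcal{O}(N\log^{2d}(N/\epsilon))$ operations \cite{SKO}, see also
\cite{SSO}. For polyharmonic splines, linear cost is reported in \cite{GO} on
the basis of observed iteration counts. We know of no earlier proof of linear
complexity at discretization accuracy for scattered sites in dimension $d\ge2$.

The closest work is that of Harbrecht and Rosi \cite{HR}. They consider the
grid of width $2^{-J}$ on $[0,1]$ and represent the kernel matrix by
sufficiently regular interpolets with more than $2s$ vanishing moments. They
show that $\mathcal{O}(N)$ entries preserve the $L^2$-rates $2^{-Jt}$,
$s\le t\le 2s$, see \cite[Theorem~6.1, Corollary~7.3]{HR}. Higher dimensions
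are reached through product kernels on sparse grids in $[0,1]^n$, with the
error bound $2^{-Jt}J^{n-1}$, see \cite[Theorem~8.1]{HR}. We improve these
results in three respects.

First, we remove the grid and the restriction to one dimension. Let $\Omega$ be
a bounded Lipschitz domain in $\R^d$, and let $P_j$ denote kernel interpolation
on nested quasi-uniform sets of fill distance $\sim2^{-j}$. Let the kernel have
the native space $\cH=H^s(\Omega)$ and smoothness $\mu>2s$ away from the
diagonal, in the sense of Definition~\ref{def:standard}. All Mat\'ern kernels
qualify, and neither shift invariance nor product structure is needed. For
fixed $s<\tau<\mu-s$ and fixed small $\epsilon>0$, Theorem~\ref{th:main}
provides, with $\mathcal{O}(N)$ operations in total, a kernel expansion
$\widetilde P_Jf$ such that
\[
 \|P_Jf-\widetilde P_Jf\|_{\cH}+2^{Js}\|P_Jf-\widetilde P_Jf\|_{L^2}
 \lesssim\epsilon\sum_{j\le J}2^{-\tau(J-j)}\|P_jf-P_{j-1}f\|_{\cH}
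\]
for every $f\in\cH$. No further regularity of $f$ enters this estimate. All
rates $2^{-Jt}$, $s\le t\le2s$, follow from it. The operation count includes
the solution of the linear system.

Second, we determine how much smoothness linear complexity requires. For
$s<\mu\le2s$, a range which \cite{HR} does not cover, the same estimate holds
at the cost $\mathcal{O}(N^{2s/\mu+\delta})$ for any $\delta>0$, with $\tau>s$
close to $s$. Conversely, no deterministic method attains the doubled rate for
all these kernels with $o(N^{2s/\mu}(\log N)^{d/\mu})$ kernel evaluations
(Theorem~\ref{th:lower}). Among the classes with $\mu>s$, the doubled rate is
thus available in linear complexity exactly if $\mu>2s$.

Third, for $\mu>2s$, we obtain the exact worst-case order of the sparse grid
error at linear cost, with scattered sites in each factor
(Theorem~\ref{th:sparse}). It is $2^{-Jt}J^{(n-1)/2}$ for $s\le t<2s$ and
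$2^{-2Js}J^{n-1}$ for $t=2s$, in the scale of norms \eqref{eq:scale}. For the
exact interpolant, the upper bounds at $t=s$ and $t=2s$ are due to
\cite[Theorem~3.1, Remark~3.2]{GHM}, which gives $J^{n-1}$ in between.

Our interpolets follow the prediction principle of \cite{Donoho,Sweldens}. On
irregular point sets, the regularity of the associated subdivision scheme is
hard to control, compare \cite{DGSS}. We avoid this problem by using only every
$L$-th level. A large refinement ratio plays a similar role in multiscale
kernel interpolation \cite{W10}. The compression rule merges the two
compressions of \cite{DHS}, and it uses the observation from \cite{HR} that the
second one is elementary for finitely supported measures. The solver is a
nested iteration \cite{Hackbusch} with an additional sweep from fine to coarse
levels, which controls the $L^2$-error. The lower bound uses Bakhvalov's sums
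of bumps, see \cite{DTU}, and see \cite{FHP} for related complexity results on
integral equations.

Section~\ref{sec:rkhs} fixes the setting, and Section~\ref{sec:mra} constructs
the interpolets. Sections~\ref{sec:matrix} to \ref{sec:compr} treat the kernel
matrix, the decay of its entries, and its compression. The solver and the main
error estimate are found in Section~\ref{sec:conv}, the lower bound in
Section~\ref{sec:lower}, and sparse grids in Section~\ref{sec:sparse}.
Section~\ref{sec:concl} concludes the article.

\section{Reproducing kernel Hilbert spaces}\label{sec:rkhs}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $s>d/2$. Function
spaces refer to $\Omega$ unless stated otherwise, and $H^{-r}:=(H^r)'$. Let
$\kappa$ be the reproducing kernel, on $\overline\Omega\times\overline\Omega$,
of a Hilbert space $\cH$ which equals $H^s$ with equivalent norms. The operator
$(\cK u)(x):=\langle u,\kappa(\cdot,x)\rangle$ is the Riesz isometry from
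$\cH'$ onto $\cH$, so that $(\cK u,g)_\cH=\langle u,g\rangle$.

We consider nested sets $X_0\subset X_1\subset\dots\subset\overline\Omega$ with
\begin{equation}\label{eq:sites}
 |x-y|\ge c_X2^{-j}\quad(x,y\in X_j,\ x\ne y),\qquad
 \dist(z,X_j)\le C_X2^{-j}\quad(z\in\overline\Omega).
\end{equation}
The data are given on $X_J$, and $N:=\#X_J\sim2^{Jd}$. Constants hidden in
$\lesssim$ and $\sim$ do not depend on levels, on data, or on the accuracy
parameter $\epsilon$. They depend on the sites only through $c_X$ and $C_X$.
We count kernel evaluations and real arithmetic operations, including rounding
to integers. Neighbours in $X_j$ are found by sorting the sites into cells of
side length $2^{-j}$.

\begin{remark}\label{rem:sites}
Let $X$ be any finite set with fill distance at most $2^{-J}$, and let
$0<c_X\le1$. Choose $X_J$ as a maximal $c_X2^{-J}$-separated subset of $X$, and
then $X_j$ as a maximal $c_X2^{-j}$-separated subset of $X_{j+1}$. This takes
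$\mathcal{O}(\#X)$ operations and gives \eqref{eq:sites} with $C_X=3$. The
sequence can be continued beyond $J$ by adding points. If $X$ is quasi-uniform,
we may arrange $X_J=X$. Otherwise, our error bounds still hold in terms of the
fill distance of $X$, with an expansion that uses only the sites in $X_J$.
\end{remark}

Kernel interpolation on $X_j$ is the $\cH$-orthogonal projection $P_j$ onto
$\operatorname{span}\{\kappa(\cdot,x):x\in X_j\}$. We set $P_{-1}:=0$ and
$Q_j:=P_j-P_{j-1}$. Additional regularity is measured in the Hilbert spaces
\begin{equation}\label{eq:scale}
 \cH^t:=\cK(H^{t-2s}),\qquad \|f\|_t:=\|\cK^{-1}f\|_{H^{t-2s}},\qquad s\le t\le2s.
\end{equation}
Thus $\cH^s=\cH$. The condition $f\in\cH^t$ is also assumed in
\cite[Corollary~7.3]{HR}. The estimates there are written with $\|f\|_{H^t}$ by
means of the doubling assumption $\|f\|_t\lesssim\|f\|_{H^t}$. Under that
assumption, the same replacement can be made in all our upper bounds.

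We use two known facts. The first is the zeros lemma \cite{NWW,ALT}: for $r>d/2$,
\begin{equation}\label{eq:zeros}
 \|g\|_{L^2}\lesssim2^{-jr}\|g\|_{H^r}\quad\text{if $g\in H^r$ vanishes on $X_j$}.
\end{equation}
The second is the identity $H^r=(L^2,H^k)_{r/k,2}$ for $0<r<k$. By the
$J$-method of interpolation \cite[Chapter~3]{BL}, it means that
\begin{equation}\label{eq:J}
 \Big\|\sum_{i\ge0}g_i\Big\|_{H^r}^2\lesssim
 \sum_{i\ge0}2^{2ir}\big(\|g_i\|_{L^2}+2^{-ik}\|g_i\|_{H^k}\big)^2,
\end{equation}
and that every $g\in H^r$ has a decomposition $g=\sum g_i$, convergent in
$H^r$, for which the converse inequality holds.

\begin{lemma}\label{lem:rates}
For $s\le t\le2s$ and $f\in\cH^t$, we have
$\|f-P_jf\|_\cH\lesssim2^{-j(t-s)}\|f\|_t$. If $t<2s$, then also
\begin{equation}\label{eq:square}
 \sum_{j\ge0}2^{2j(t-s)}\|Q_jf\|_\cH^2\lesssim\|f\|_t^2.
\end{equation}
\end{lemma}

\begin{proof}
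The function $g=f-P_jf$ vanishes on $X_j$. By \eqref{eq:zeros} and the
interpolation inequality, $\|g\|_{H^{2s-t}}\lesssim2^{-j(t-s)}\|g\|_\cH$. The
first claim follows from $\|g\|_\cH^2=(f,g)_\cH\le\|f\|_t\|g\|_{H^{2s-t}}$.

For $t=s$, \eqref{eq:square} holds by orthogonality. Let $s<t<2s$, let $\Sigma$
be a partial sum of the series, and put $g=\sum_j2^{2j(t-s)}Q_jf$ with the same
range of $j$. Since $Q_jf$ vanishes on $X_{j-1}$ for $j\ge1$, we have
\begin{equation}\label{eq:QL2}
 \|Q_jf\|_{L^2}\lesssim2^{-js}\|Q_jf\|_\cH,\qquad j\ge0.
\end{equation}
Hence \eqref{eq:J} with $k=s$ and $r=2s-t$ gives
$\|g\|_{H^{2s-t}}^2\lesssim\Sigma$. Therefore,
$\Sigma=(f,g)_\cH\lesssim\|f\|_t\Sigma^{1/2}$.
\end{proof}

\section{Interpolets on scattered sites}\label{sec:mra}
We fix an integer $m>2s$ and write $\Pi$ for the polynomials of degree less
than $m$. Moreover, let $\beta(x):=(1-|x|^2)_+^{m+1}$. We begin with a local
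interpolation operator, built from local polynomial reproduction as in
\cite[Chapter~3]{W05}.

\begin{lemma}\label{lem:local}
There are $j_*$ and $R$ such that, for $j\ge j_*$, there is an operator
$I_jg=\sum_{y\in X_j}g(y)\phi_{j,y}$ which interpolates on $X_j$ and reproduces
$\Pi$. The function $\phi_{j,y}\in C^m(\overline\Omega)$ vanishes outside of
$B(y,R2^{-j})$, satisfies $|\partial^\alpha\phi_{j,y}|\lesssim2^{j|\alpha|}$
for $|\alpha|\le m$, and can be evaluated at constant cost.
\end{lemma}

\begin{proof}
Since $\Omega$ is Lipschitz, there are $c,r_0>0$ such that $\Omega\cap B(z,r)$
contains a ball $B'$ of radius $cr$ whenever $z\in\overline\Omega$ and
$r\le r_0$. By scaling, every $p\in\Pi$ satisfies
$|p|+r|\nabla p|\le C\max_{\overline{B'}}|p|$ on $B(z,2r)$. Let $r=R_02^{-j}$
with $R_0=2(C+1)C_X$, and choose $j_*$ such that $r\le r_0$ for $j\ge j_*$. At
a site within distance $C_X2^{-j}$ of a maximizer of $|p|$ on $\overline{B'}$,
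the modulus of $p$ is at least half of this maximum. Thus
\[
 \sup_{B(z,2r)}|p|\lesssim\max_{X_j\cap B(z,2r)}|p|,\qquad p\in\Pi.
\]
The set $X_j\cap B(z,2r)$ has bounded cardinality. The least squares fit
$\pi_zg\in\Pi$ on this set therefore exists and reproduces $\Pi$. Its
derivatives of order $k$ on $B(z,2r)$ are bounded by a multiple of
$2^{jk}\max_{X_j\cap B(z,2r)}|g|$.

The sum of the functions $\beta(2^j(\cdot-z)/(2C_X))$, $z\in X_j$, is bounded
from below on $\overline\Omega$. Dividing by it yields a partition of unity
$\{\chi_z\}$. With $Sg:=\sum_{z\in X_j}\chi_z\pi_zg$, the operator
\[
 I_jg:=Sg+\sum_{y\in X_j}(g-Sg)(y)\,\beta\big(2^j(\cdot-y)/c_X\big)
\]
has all the stated properties.
\end{proof}

We record three consequences. For $k\in\{0,m\}$, $g\in H^m$, and $i\ge j\ge j_*$,
\begin{align}
 \|I_jg\|_{H^k}&\lesssim2^{j(k-d/2)}\|g\|_{\ell^2(X_j)},\label{eq:I1}\\
 \|g-I_jg\|_{H^k}&\lesssim2^{-j(m-k)}\|g\|_{H^m},\label{eq:I2}\\
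 \|g\|_{\ell^2(X_j)}&\lesssim2^{id/2}\big(\|g\|_{L^2}+2^{-im}\|g\|_{H^m}\big).\label{eq:I3}
\end{align}
The first holds since the supports of the $\phi_{j,y}$ have bounded overlap.
For the other two, extend $g$ to $\R^d$ by Stein's operator, which is bounded
in $L^2$ and in $H^m$. Then \eqref{eq:I2} follows from the Bramble--Hilbert
lemma on balls of radius $\sim2^{-j}$. Estimate \eqref{eq:I3} is the scaled
Sobolev inequality on the disjoint balls of radius $c_X2^{-i}/2$ around the sites.

By \eqref{eq:I2}, there is a constant $C_I$ with $\|I_j\|_{H^m\to H^m}\le C_I$
for all $j\ge j_*$. We fix $L\in\mathbb N$ such that
\begin{equation}\label{eq:L}
 C_I2^{-L(m-s)}\le\tfrac12.
\end{equation}
From now on, constants may depend on $L$. For $J\ge j_*$, we use the levels
\[
 \cL_J:=\{j_0,j_0+L,\dots,J\},\qquad j_*\le j_0<j_*+L.
\]
Let $\nabla_{j_0}:=X_{j_0}$ and $\nabla_j:=X_j\setminus X_{j-L}$ for $j>j_0$.
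For $x\in\nabla_j$, the \emph{interpolets} are
\begin{equation}\label{eq:psi}
 \psi_{j_0,x}:=2^{j_0(s-d/2)}\delta_x,\qquad
 \psi_{j,x}:=2^{j(s-d/2)}\Big(\delta_x-\sum_{y\in X_{j-L}}\phi_{j-L,y}(x)\,\delta_y\Big)
 \quad(j>j_0).
\end{equation}
This system is triangular. Hence, the interpolets up to level $j\in\cL_J$ form
a basis of $\operatorname{span}\{\delta_x:x\in X_j\}$. Those with $j>j_0$
annihilate $\Pi$. Let $S_{j,x}$ be the support of $\psi_{j,x}$. It contains
$x$, has bounded cardinality, and lies within distance $R_12^{-j}$ of $x$,
where $R_1:=2^LR$. In particular, the change of basis costs $\mathcal{O}(N)$
operations.

For a coefficient vector $\bc$, we write $[\bc]_j$ for its part on level $j$,
and $[\bc]_{\le j}$ for its part on the levels up to $j$. The symbol
$\|\cdot\|$ denotes the Euclidean norm and the spectral norm. We abbreviate
$\Psi g:=(\langle\psi_{j,x},g\rangle)_{j\in\cL_J,\,x\in\nabla_j}$.

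\begin{theorem}\label{th:riesz}
\textup{(i)} Every $g\in H^s$ satisfies $\|\Psi g\|\lesssim\|g\|_{H^s}$.

\textup{(ii)} For every vector $\bc$, there is a function $g\in H^s$ with
\[
 \Psi g=\bc,\qquad\|g\|_{H^s}\lesssim\|\bc\|,\qquad
 \|g\|_{L^2}\lesssim\sum_{j\in\cL_J}2^{-js}\|[\bc]_j\|.
\]
\end{theorem}

\begin{proof}
(i) Level $j_0$ is covered by the Sobolev embedding. Decompose $g=\sum g_i$
such that the numbers $\alpha_i:=2^{is}(\|g_i\|_{L^2}+2^{-im}\|g_i\|_{H^m})$
satisfy $\sum\alpha_i^2\lesssim\|g\|_{H^s}^2$. For $j>j_0$, we have
\[
 \|[\Psi g_i]_j\|\le2^{j(s-d/2)}\|g_i-I_{j-L}g_i\|_{\ell^2(X_j)}.
\]
If $i\le j$, we apply \eqref{eq:I3} at scale $2^{-j}$ and then \eqref{eq:I2}.
This gives the bound $2^{-j(m-s)}\|g_i\|_{H^m}\le2^{-(j-i)(m-s)}\alpha_i$, up
to a constant. If $i>j$, we use
$\|I_{j-L}g_i\|_{\ell^2(X_j)}\lesssim\|g_i\|_{\ell^2(X_j)}$ and \eqref{eq:I3}
at scale $2^{-i}$. This gives the bound $2^{-(i-j)(s-d/2)}\alpha_i$. Both
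exponents $m-s$ and $s-d/2$ are positive, so Young's inequality proves (i).

(ii) Put $g_{j_0-L}:=0$ and, for $j\in\cL_J$,
\[
 w_j:=2^{-j(s-d/2)}\sum_{x\in\nabla_j}c_{j,x}\phi_{j,x},\qquad
 g_j:=I_jg_{j-L}+w_j.
\]
Then $I_jg_j=g_j$ and, for $j>j_0$, $g_j=g_{j-L}$ on $X_{j-L}$. Thus $g:=g_J$
agrees with $g_j$ on $X_j$. For $j>j_0$ and $x\in\nabla_j$, we obtain
$(g-I_{j-L}g)(x)=g_j(x)-g_{j-L}(x)=w_j(x)$. On $X_{j_0}$, we have $g=w_{j_0}$.
This shows $\Psi g=\bc$.

By \eqref{eq:I1}, $\|w_j\|_{H^k}\lesssim2^{j(k-s)}\|[\bc]_j\|$ for
$k\in\{0,m\}$. In view of \eqref{eq:L}, the numbers
$a_j:=2^{-j(m-s)}\|g_j\|_{H^m}$ therefore obey
$a_j\le\frac12a_{j-L}+C\|[\bc]_j\|$. It follows that
\[
 \sum_ja_j^2\lesssim\|\bc\|^2,\qquad
 \sum_j2^{-js}a_j\lesssim\sum_j2^{-js}\|[\bc]_j\|.
\]
By \eqref{eq:I2}, the increments $z_j:=g_j-g_{j-L}=(I_jg_{j-L}-g_{j-L})+w_j$ satisfy
\[
 \|z_j\|_{L^2}+2^{-jm}\|z_j\|_{H^m}\lesssim2^{-js}\big(a_{j-L}+\|[\bc]_j\|\big).
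\]
Since $g=\sum_jz_j$, the $H^s$-bound follows from \eqref{eq:J}, and the
$L^2$-bound follows from the triangle inequality.
\end{proof}

\section{Kernel matrices in interpolet coordinates}\label{sec:matrix}
We identify a vector $\bv$ with the measure $v=\sum v_{j,x}\psi_{j,x}$. The
interpolant $P_Jf=\cK u_J$ is then determined by
\[
 \bK_J\bu_J=\mathbf f_J,\qquad
 \bK_J:=\big[\langle\psi_{j,x},\cK\psi_{j',x'}\rangle\big],\qquad
 \mathbf f_J:=\Psi f.
\]
Each entry of $\bK_J$ is a combination of boundedly many values of $\kappa$.
The scaling in \eqref{eq:psi} already contains the diagonal preconditioner.
Indeed,
\[
 (\bv^T\bK_J\bv)^{1/2}=\|\cK v\|_\cH=\sup_{g\ne0}\frac{\bv^T\Psi g}{\|g\|_\cH}.
\]
Theorem~\ref{th:riesz}(i) bounds this supremum from above, and part (ii) with
$\bc=\bv$ bounds it from below. Hence, there are constants $c_K,C_K>0$,
independent of $J$, such that
\begin{equation}\label{eq:spectrum}
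 c_K\|\bv\|^2\le\bv^T\bK_J\bv=\|\cK v\|_\cH^2\le C_K\|\bv\|^2.
\end{equation}
The following lemma will turn residual estimates into $L^2$-estimates.

\begin{lemma}\label{lem:L2}
Every $g\in\cH$ satisfies
$\|g\|_{L^2}\lesssim\sum_{j\in\cL_J}2^{-js}\|[\Psi g]_j\|+2^{-Js}\|g\|_\cH$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the function from Theorem~\ref{th:riesz}(ii) for $\bc=\Psi g$.
Then $\|\bar g\|_{H^s}\lesssim\|g\|_\cH$, and $g-\bar g$ vanishes on $X_J$.
Apply \eqref{eq:zeros} to $g-\bar g$, and the $L^2$-bound of the theorem to $\bar g$.
\end{proof}

\section{Decay of the matrix entries}\label{sec:decay}
We express the smoothness of the kernel through cancellation, which admits
fractional orders. For $x\in\overline\Omega$ and $r>0$, let $\mathcal A(x,r)$
be the set of finite sums $\sigma=\sum w_y\delta_y$ with $y\in\overline\Omega$,
$|y-x|\le r$, and $\sum|w_y|\le1$, which annihilate $\Pi$.

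\begin{definition}\label{def:standard}
The kernel $\kappa$ is a \emph{standard kernel of smoothness} $\mu\in(s,m]$ if
there are $C_\kappa>0$ and $\Lambda\ge2$ such that, for all
$\sigma\in\mathcal A(x,r)$ and $\sigma'\in\mathcal A(x',r')$,
\begin{align}
 |\langle\sigma\otimes\sigma',\kappa\rangle|
 &\le C_\kappa(rr')^\mu|x-x'|^{2s-d-2\mu}
 &&\text{if }|x-x'|\ge\Lambda\max\{r,r'\},\label{eq:K1}\\
 |\langle\sigma',\kappa(x,\cdot)\rangle|
 &\le C_\kappa(r')^\mu|x-x'|^{2s-d-\mu}
 &&\text{if }|x-x'|\ge\Lambda r'.\label{eq:K2}
\end{align}
\end{definition}

\begin{remark}\label{rem:kernels}
Smoothness $\mu$ implies every smaller smoothness. Suppose that the derivatives
of $\kappa$ up to order $m$ in each variable are continuous off the diagonal of
$\overline\Omega\times\overline\Omega$, and that
\[
 |\partial_x^\alpha\partial_y^{\alpha'}\kappa(x,y)|\lesssim
 |x-y|^{2s-d-|\alpha|-|\alpha'|},\qquad|\alpha|\in\{0,m\},\quad|\alpha'|=m.
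\]
Then $\kappa$ has smoothness $m$. This follows from Taylor's formula along
paths, since two points of a Lipschitz domain are joined in it by a path of
length comparable to their distance. The setting of \cite{HR} is thus the case
$d=1$, $\mu=m>2s$, with $q=-s$ in the notation used there. The derivative
bounds hold for every $m>2s$ if $\kappa(x,y)=\Phi(x-y)$, where
$|\partial^\alpha\widehat\Phi(\xi)|\lesssim(1+|\xi|)^{-2s-|\alpha|}$ for all
$\alpha$, see \cite[Chapter~VI, \S4]{Stein}. This includes all Mat\'ern kernels.
\end{remark}

From now on, $\kappa$ is a standard kernel of smoothness $\mu$. Fix
$\Gamma_0\ge\max\{1,\Lambda R_1\}$ such that $\Gamma_02^{-j_*-L}>\diam\Omega$.

\begin{lemma}\label{lem:decay}
Let $j\le j'$ and $\Delta:=\dist(S_{j,x},S_{j',x'})$. Suppose that
$\Delta\ge\Gamma_02^{-j}$, or that $\mu>2s$ and $\Delta\ge\Gamma_02^{-j'}$. Then
\begin{equation}\label{eq:decay}
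 |\langle\psi_{j,x},\cK\psi_{j',x'}\rangle|\lesssim
 2^{-(j+j')(\mu+d/2-s)}\,\Delta^{2s-d-\mu}\,(2^{-j}+\Delta)^{-\mu}.
\end{equation}
\end{lemma}

\begin{proof}
For $j>j_0$, the measure $2^{-j(s-d/2)}\psi_{j,x}$ is a bounded multiple of an
element of $\mathcal A(x,R_12^{-j})$. If $\Delta\ge\Gamma_02^{-j}$, then
$j>j_0$ by the choice of $\Gamma_0$. As $|x-x'|\ge\Delta\sim2^{-j}+\Delta$ and
$2s-d-2\mu<0$, the claim follows from \eqref{eq:K1}.

In the remaining case, $\mu>2s$ and $\Gamma_02^{-j'}\le\Delta<\Gamma_02^{-j}$,
so $j'>j_0$. Every $y\in S_{j,x}$ satisfies $|y-x'|\ge\Delta$. Applying
\eqref{eq:K2} at each of these points bounds the entry by a multiple of
$2^{j(s-d/2)}2^{-j'(\mu+d/2-s)}\Delta^{2s-d-\mu}$. This is \eqref{eq:decay},
because now $2^{-j}+\Delta\sim2^{-j}$.
\end{proof}

\section{Compression of the kernel matrix}\label{sec:compr}
Fix $\tau>s$. For $\epsilon>0$, we set
\[
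 \gamma:=\frac12+\frac{\tau}{2(\mu-s)},\qquad\gamma':=\max\{\gamma,1\},\qquad
 \Gamma:=\epsilon^{-1/(2\mu-2s)},
\]
and we assume that $\epsilon$ is so small that $\Gamma\ge\Gamma_0$. Note that
$\gamma<1$ if and only if $\tau<\mu-s$, which requires $\mu>2s$. The cut-off
parameters are
\[
 B_{j,j'}=B_{j',j}:=\Gamma\,2^{-J+\gamma(J-j)+\gamma'(J-j')},\qquad j\le j'.
\]
The symmetric matrix $\tK_J$ arises from $\bK_J$ by deleting all entries with
$\dist(S_{j,x},S_{j',x'})>B_{j,j'}$. We write $\bE_J:=\bK_J-\tK_J$. Its level
blocks are denoted by $[\bE_J]_{j,j'}$, and $[\tK_J]_{\le i}$ is the principal
submatrix of the levels up to $i$.

\begin{theorem}\label{th:compr}
The compression error satisfies
\begin{equation}\label{eq:block}
 \|[\bE_J]_{j,j'}\|\lesssim\epsilon\,2^{-\tau(2J-j-j')}.
\end{equation}
The cost of assembling $\tK_J$, and the total number of nonzero entries of all
the matrices $[\tK_J]_{\le i}$, $i\in\cL_J$, are $\lesssim\Gamma^dW_J$, where
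\begin{equation}\label{eq:W}
 W_J:=\begin{cases}N,&\tau<\mu-s,\\ N^{2-1/\gamma}(1+J)^3,&\tau\ge\mu-s.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $j\le j'$ and $B:=B_{j,j'}$. We always have $B\ge\Gamma2^{-j'}$. If
$\gamma\ge1$, then even $B\ge\Gamma2^{-j}$, and otherwise $\mu>2s$. Hence,
Lemma~\ref{lem:decay} applies to all deleted entries. The supports have bounded
cardinality, so \eqref{eq:sites} gives, for $r>0$,
\begin{equation}\label{eq:count}
 \#\{x'\in\nabla_{j'}:\Delta\le r\}\lesssim(1+2^{j'}r)^d,\qquad
 \#\{x\in\nabla_j:\Delta\le r\}\lesssim(1+2^jr)^d,
\end{equation}
where $x$, respectively $x'$, is fixed.

We sum \eqref{eq:decay} over the shells $r<\Delta\le2r$ with
$r=B,2B,4B,\dots$, and we omit the factor $2^{-(j+j')(\mu+d/2-s)}$ for the
moment. In a row, each shell contributes at most a multiple of
$2^{j'd}r^{2s-2\mu}$. In a column, it contributes at most a multiple of
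\[
 2^{jd}(2^{-j}+r)^{d-\mu}r^{2s-d-\mu}\lesssim2^{jd}r^{2s-2\mu}.
\]
Here, we used $r\ge2^{-j}$ if $\gamma\ge1$, and $\mu>2s>d$ if $\gamma<1$. Both
series converge as $\mu>s$. Schur's test and $\gamma'\ge\gamma$ yield
\[
 \|[\bE_J]_{j,j'}\|\lesssim\big(2^{j+j'}B^2\big)^{-(\mu-s)}
 \le\Gamma^{-2(\mu-s)}2^{-(2\gamma-1)(\mu-s)(2J-j-j')},
\]
which is \eqref{eq:block}.

By \eqref{eq:count}, the block $(j,j')$ retains
$\lesssim2^{(j+j')d}\min\{1,B^d\}$ entries. For each $x\in\nabla_j$, they are
found by scanning the cells of side length $2^{-j'}$ around $S_{j,x}$, and each
of them is computed at constant cost. So the same bound holds for the work.

If $\gamma<1$, this bound is $\lesssim\Gamma^dN2^{-d(1-\gamma)(J-j)}$. Summing
over $j\le j'\le i$ gives $\lesssim\Gamma^dN2^{-d(1-\gamma)(J-i)}$, and the sum
of these numbers over $i\le J$ is $\lesssim\Gamma^dN$. If $\gamma\ge1$, put
$w:=2^{d(2J-j-j')}$. The bound per block becomes
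\[
 \Gamma^dN^2w^{-1}\min\{1,w^\gamma/N\}
 \le\Gamma^dN^2w^{-1}(w^\gamma/N)^{1/\gamma}=\Gamma^dN^{2-1/\gamma},
\]
and there are at most $(1+J)^3$ triples $(j,j',i)$.
\end{proof}

By \eqref{eq:block}, we have $\|\bE_J\|\lesssim\epsilon$. For small $\epsilon$,
the spectra of $\tK_J$ and of all $[\tK_J]_{\le i}$ thus lie in $[c_K/2,2C_K]$.

\section{Iterative solution and convergence}\label{sec:conv}
A bounded condition number alone does not give linear complexity, as the
required accuracy grows with $J$. Nested iteration settles this in the norm of
$\cH$. For the $L^2$-norm, however, Lemma~\ref{lem:L2} asks for residuals which
are much smaller on the coarse levels than on the fine ones. We enforce this by
a sweep.

Let $\mathbf M_j$ be the linear map given by $k$ Richardson steps for the
matrix $[\tK_J]_{\le j}$, with step size $1/(2C_K)$ and initial guess zero. For
a suitable $k\lesssim\log(1/\epsilon)$, we have
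\[
 \|\mathbf I-[\tK_J]_{\le j}\mathbf M_j\|\le\epsilon,\qquad
 \|\mathbf M_j\|\le2/c_K.
\]
A \emph{sweep on level $J$} updates a vector $\bv$ as follows. Compute
$\br:=\mathbf f_J-\tK_J\bv$. Then, for $j=J,J-L,\dots,j_0$, set
\[
 \bw_j:=\mathbf M_j[\br]_{\le j},\qquad
 [\bv]_{\le j}:=[\bv]_{\le j}+\bw_j,\qquad
 [\br]_{\le j}:=[\br]_{\le j}-[\tK_J]_{\le j}\bw_j.
\]
By Theorem~\ref{th:compr}, this costs $\lesssim\Gamma^d\log(1/\epsilon)W_J$ operations.

\begin{lemma}\label{lem:sweep}
Let $\epsilon$ be sufficiently small, and let $\varrho$ be the norm of the
initial residual. After the sweep, we have
\[
 \|[\mathbf f_J-\tK_J\bv]_j\|\lesssim\epsilon\,2^{-\tau(J-j)}\varrho,\qquad j\in\cL_J.
\]
\end{lemma}

\begin{proof}
Assume $\epsilon\le\min\{\frac12,2^{-\tau L}\}$. Before and after step $j$, the
vector $[\br]_{\le j}$ is the corresponding part of the current residual. By
induction, its norm is at most $\epsilon^{(J-j)/L}\varrho$ before this step and
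at most $\epsilon^{1+(J-j)/L}\varrho$ after it. In particular,
$\|\bw_j\|\lesssim\epsilon^{(J-j)/L}\varrho$. The later steps change the
residual by at most $2C_K\sum_{i<j}\|\bw_i\|\lesssim\epsilon^{1+(J-j)/L}\varrho$.
Finally, $\epsilon^{(J-j)/L}\le2^{-\tau(J-j)}$.
\end{proof}

The complete algorithm starts from $\bv_{j_0-L}:=\mathbf 0$. For
$\ell\in\cL_J$ in increasing order, it assembles $\tK_\ell$ and obtains
$\bv_\ell$ by one sweep on level $\ell$, applied to $\bv_{\ell-L}$. Here and
below, vectors are padded by zeros. The output is $\widetilde P_Jf:=\cK v_J$,
with $v_J$ transformed back to the basis $\{\delta_x\}$. For the boundedly many
levels $J<j_*$, we solve exactly and put $\widetilde P_J:=P_J$.

\begin{theorem}\label{th:main}
Let $\kappa$ be a standard kernel of smoothness $\mu>s$ with native space
$H^s(\Omega)$, let the sites satisfy \eqref{eq:sites}, and let $\tau>s$. There
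is an $\epsilon_0>0$ such that the following holds for all
$0<\epsilon\le\epsilon_0$ and all $J$. The coefficients of
$\widetilde P_Jf\in\operatorname{span}\{\kappa(\cdot,x):x\in X_J\}$ depend
linearly on $f|_{X_J}$. They are computed with
\[
 \mathcal{O}\big(\epsilon^{-d/(2\mu-2s)}\log(1/\epsilon)\,W_J\big)
\]
kernel evaluations and operations, where $W_J$ is given by \eqref{eq:W}. Every
$f\in\cH$ satisfies
\begin{equation}\label{eq:main}
 \|P_Jf-\widetilde P_Jf\|_\cH+2^{Js}\|P_Jf-\widetilde P_Jf\|_{L^2}
 \lesssim\epsilon\,\eta_J,\qquad
 \eta_J:=\sum_{i=0}^J2^{-\tau(J-i)}\|Q_if\|_\cH.
\end{equation}
\end{theorem}

\begin{proof}
All steps are linear in the data. The cost bound follows from
$\sum_{\ell\le J}W_\ell\lesssim W_J$. For the error estimate, let $J\ge j_*$
and $\bu_{j_0-L}:=\mathbf 0$.

We first consider the consistency error. Let $j\le\ell$ be in $\cL_J$. Since
$\bu_{j-L}$ has no part on level $j$, \eqref{eq:spectrum} gives
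\[
 \|[\bu_\ell]_j\|\le\|\bu_\ell-\bu_{j-L}\|
 \lesssim\sum_{i=\max\{0,\,j-j_*-L\}}^{\ell}\|Q_if\|_\cH.
\]
The range of summation is chosen such that $j=j_0$ is covered, too. Taking
$j=\ell$, and exchanging the order of summation, respectively, we find
\[
 \|\bu_\ell-\bu_{\ell-L}\|\lesssim\eta_\ell,\qquad
 \sum_{j\in\cL_\ell}2^{-\tau(\ell-j)}\|[\bu_\ell]_j\|\lesssim\eta_\ell.
\]
With \eqref{eq:block}, the second estimate yields
\begin{equation}\label{eq:cons}
 \|[\bE_\ell\bu_\ell]_j\|\lesssim\epsilon\,2^{-\tau(\ell-j)}\eta_\ell,\qquad
 \|\bE_\ell\bu_\ell\|\lesssim\epsilon\,\eta_\ell.
\end{equation}

Next, we bound $e_\ell:=\|\bu_\ell-\bv_\ell\|$. Every vector $\bv$ satisfies
\begin{equation}\label{eq:resid}
 \mathbf f_\ell-\tK_\ell\bv=\bE_\ell\bu_\ell+\tK_\ell(\bu_\ell-\bv).
\end{equation}
For $\bv=\bv_{\ell-L}$, this shows that the sweep on level $\ell$ starts with a
residual of norm $\varrho_\ell\lesssim\eta_\ell+e_{\ell-L}$. For
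$\bv=\bv_\ell$, it gives, together with Lemma~\ref{lem:sweep} and
\eqref{eq:cons},
\[
 e_\ell\le C_1\epsilon\,(\eta_\ell+e_{\ell-L}).
\]
We have $e_{j_0-L}=0$ and $\eta_{\ell-L}\le2^{\tau L}\eta_\ell$ for $\ell>j_0$.
If $C_1\epsilon_0(1+2^{\tau L})\le1$, induction shows $e_\ell\le\eta_\ell$ for
all $\ell\in\cL_J$. Consequently, $e_J\lesssim\epsilon\eta_J$ and
$\varrho_J\lesssim\eta_J$. By \eqref{eq:spectrum}, the function
$g:=P_Jf-\widetilde P_Jf$ satisfies $\|g\|_\cH\lesssim\epsilon\eta_J$.

It remains to estimate $g$ in $L^2$. Its interpolet coefficients are
\[
 \Psi g=\mathbf f_J-\bK_J\bv_J
 =(\mathbf f_J-\tK_J\bv_J)-\bE_J\bu_J+\bE_J(\bu_J-\bv_J).
\]
We apply Lemma~\ref{lem:sweep} to the first term, \eqref{eq:cons} to the
second, and \eqref{eq:block} to the third. This gives
$\|[\Psi g]_j\|\lesssim\epsilon2^{-\tau(J-j)}\eta_J$. Since $\tau>s$,
Lemma~\ref{lem:L2} implies
\[
 \|g\|_{L^2}\lesssim\epsilon\,\eta_J2^{-Js}
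 \Big(1+\sum_{j\le J}2^{-(\tau-s)(J-j)}\Big)\lesssim\epsilon\,2^{-Js}\eta_J.
 \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{th:main}, let $s\le t\le2s$ and
$f\in\cH^t$. Then
\begin{equation}\label{eq:rates}
 \|f-\widetilde P_Jf\|_{L^2}+2^{-Js}\|f-\widetilde P_Jf\|_\cH
 \lesssim2^{-Jt}\|f\|_t\sim N^{-t/d}\|f\|_t.
\end{equation}
For fixed $\epsilon$ and a suitable $\tau$, the total cost is $\mathcal{O}(N)$
if $\mu>2s$. If $s<\mu\le2s$, it is $\mathcal{O}(N^{2s/\mu+\delta})$ for any
prescribed $\delta>0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:rates} gives
$\|Q_if\|_\cH\le\|f-P_{i-1}f\|_\cH\lesssim2^{-i(t-s)}\|f\|_t$. As
$t-s\le s<\tau$, we get $\eta_J\lesssim2^{-J(t-s)}\|f\|_t$. The error $f-P_Jf$
is bounded by Lemma~\ref{lem:rates} and \eqref{eq:zeros}. If $\mu>2s$, choose
$\tau\in(s,\mu-s)$. Otherwise, observe that $2-1/\gamma=2\tau/(\mu-s+\tau)$
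tends to $2s/\mu$ as $\tau\downarrow s$.
\end{proof}

The same proof shows that $\widetilde P_J$ inherits every rate
$\|f-P_jf\|_\cH=\mathcal{O}(2^{-j\nu})$ with $0\le\nu<\tau$, and that the
$L^2$-error is then $\mathcal{O}(2^{-J(s+\nu)})$. This does not require $f$ to
belong to any of the spaces $\cH^t$ with $t>s$.

\section{A lower bound for the complexity}\label{sec:lower}
We now consider arbitrary deterministic algorithms. Such an algorithm may know
the function $f$ completely. It learns about the kernel by at most $M$
adaptively chosen evaluations in $\overline\Omega\times\overline\Omega$, and it
returns a measure $v\in\operatorname{span}\{\delta_x:x\in X_J\}$.

\begin{theorem}\label{th:lower}
Let $s<\mu\le2s$. There is a family of standard kernels of smoothness $\mu$
with native space $H^s(\Omega)$, with uniform constants in
Definition~\ref{def:standard} and in the norm equivalence, which has the
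following property. Let $C_0>0$, and suppose that a deterministic algorithm
achieves
\begin{equation}\label{eq:alg}
 \|f-\cK v\|_{L^2}\le C_02^{-2Js}\|f\|_{2s}
\end{equation}
for all kernels of the family and all $f$ in the respective space $\cH^{2s}$.
Then, for large $J$,
\[
 M\gtrsim N^{2s/\mu}(\log N)^{d/\mu}.
\]
\end{theorem}

\begin{proof}
We construct two kernels which the algorithm cannot distinguish.

\emph{The reference kernel.} Choose disjoint closed cubes $U,U'$ whose closed
$r_0$-neighbourhoods lie in $\Omega$ for some $r_0>0$. Let $\chi\ne0$ be a
smooth, real, even function with support in $B(0,r_0)$ and $\widehat\chi\ge0$.
Set $p:=\widehat\chi*(1+|\cdot|^2)^s$. By Peetre's inequality,
$p(\xi)\sim(1+|\xi|)^{2s}$ and
$|\partial^\alpha p(\xi)|\lesssim(1+|\xi|)^{2s-|\alpha|}$. Let $\Phi$ be the
convolution kernel of $p(D)^{-1}$, and put $\kappa_0(x,y):=\Phi(x-y)$. This
kernel has the native space $H^s(\Omega)$, and it is standard of smoothness
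$\mu$ by Remark~\ref{rem:kernels}. The operator $p(D)$ is the convolution with
a distribution supported in $B(0,r_0)$. Therefore, a smooth function $g$ with
support in $U\cup U'$ satisfies
\begin{equation}\label{eq:inverse}
 g=\cK_0\,p(D)g,\qquad\|p(D)g\|_{L^2}\lesssim\|g\|_{H^{2s}(\R^d)}.
\end{equation}
We run the algorithm for $\kappa_0$ and $f:=\cK_01$, and we call its output $v$.

\emph{The perturbation.} Let $\ell$ be the smallest integer with
$2^{\ell d}\ge2M$ and $\ell\ge\ell_0$, where $\ell_0$ is a large constant. Let
$\mathcal I$ be the set of integers $i$ with $|i-\ell/2|\le\ell(\mu-s)/(4s)$.
Then $\mathcal I\subset[0,\ell]$ and $\#\mathcal I\sim\ell$. For
$i\in\mathcal I$, divide $U$ into $2^{id}$ congruent cubes $V$, and $U'$ into
$2^{(\ell-i)d}$ congruent cubes $V'$. We call $V\times V'$ free if its interior
contains neither $(x,y)$ nor $(y,x)$ for any evaluation point $(x,y)$ of the
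run. At least half of these boxes are free. Let $\varphi_V$ be the copy on $V$
of a fixed nonzero bump $0\le\varphi\in C_c^\infty((0,1)^d)$, and define
\[
 b_i(x,y):=2^{-\ell\mu}\sum_{V\times V'\text{ free}}\varphi_V(x)\varphi_{V'}(y),
 \qquad b(x,y):=\sum_{i\in\mathcal I}\big(b_i(x,y)+b_i(y,x)\big).
\]
Then $b$ vanishes at all evaluation points, and
\begin{equation}\label{eq:bump}
 \iint b\gtrsim\ell\,2^{-\ell\mu},\qquad
 |\partial_x^\alpha\partial_y^{\alpha'}b_i|\lesssim
 2^{-\ell\mu+i|\alpha|+(\ell-i)|\alpha'|}\quad(|\alpha|,|\alpha'|\le m).
\end{equation}
By interpolation between integer orders, the norm of $b_i$ in
$H^r(\R^d)\otimes H^{r'}(\R^d)$ is $\lesssim2^{-\ell\mu+ir+(\ell-i)r'}$ for
$0\le r,r'\le m$. The choice of $\mathcal I$ thus gives
\begin{equation}\label{eq:small}
 \|b\|_{H^s(\R^d)\otimes H^s(\R^d)}+\|b\|_{H^{2s}(\R^d)\otimes L^2(\R^d)}
 \lesssim\ell\,2^{-\ell(\mu-s)/2}.
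\end{equation}

\emph{The kernel $\kappa:=\kappa_0+b$ is admissible.} For large $\ell_0$,
\eqref{eq:small} implies that
$|\langle w\otimes w,b\rangle|\le\frac12\langle w\otimes w,\kappa_0\rangle$ for
all finitely supported measures $w$. By Aronszajn's inclusion theorem
\cite{Aronszajn}, $\kappa$ has the same native space as $\kappa_0$, with
uniformly equivalent norms. For $\sigma\in\mathcal A(x,r)$ and
$\sigma'\in\mathcal A(x',r')$, Taylor's formula and \eqref{eq:bump} give
\[
 |\langle\sigma\otimes\sigma',b_i\rangle|\lesssim(rr')^\mu\,
 \frac{\min\{1,2^ir\}^m}{(2^ir)^\mu}\,
 \frac{\min\{1,2^{\ell-i}r'\}^m}{(2^{\ell-i}r')^\mu}.
\]
Since $0<\mu<m$, the second fraction is at most $1$, and the sum of the first
one over $i$ is bounded. The terms $b_i(y,x)$ are treated in the same way. This
proves \eqref{eq:K1} for $b$, as $\Omega$ is bounded and $2s-d-2\mu<0$.
Likewise,
\[
 |\langle\sigma',b(x,\cdot)\rangle|\lesssim
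 (r')^\mu\sum_{i\in\mathcal I}\big(2^{-i\mu}+2^{-(\ell-i)\mu}\big)\lesssim(r')^\mu.
\]
If $|x-x'|\ge2r'$, the left-hand side vanishes unless
$|x-x'|\ge\frac23\dist(U,U')$. So \eqref{eq:K2} holds as well. The family in
the theorem consists of $\kappa_0$ and all kernels $\kappa$ of this form.

\emph{The error.} Let $T$ be the integral operator with kernel $b$, and
$G:=p(D)T$. By \eqref{eq:inverse} and \eqref{eq:small}, we have $T=\cK_0G$ and
$\|G\|_{L^2\to L^2}\le\frac12$ for large $\ell_0$. Hence $u:=(I+G)^{-1}1$
satisfies $\cK u=f$ and $\|u\|_{L^2}\le2|\Omega|^{1/2}$. This means that
$\|f\|_{2s}\lesssim1$ for both kernels. The algorithm receives the same answers
for both, so it returns the same $v$. Now \eqref{eq:alg} gives
\[
 \|f-\cK_0v\|_{L^2}\lesssim2^{-2Js},\qquad
 \|Tv\|_{L^2}=\|\cK v-\cK_0v\|_{L^2}\lesssim2^{-2Js}.
\]
By symmetry and $T1=\cK_0G1$, we have
$\int_\Omega Tv=\int_\Omega(\cK_0v)\,G1$ and $\iint b=\int_\Omega f\,G1$.
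Therefore,
\[
 \ell\,2^{-\ell\mu}\lesssim\iint b
 =\int_\Omega Tv+\int_\Omega(f-\cK_0v)\,G1\lesssim2^{-2Js}.
\]
For large $J$, this forces $\ell\gtrsim J$ and $\ell>\ell_0$, so that
$M\sim2^{\ell d}\gtrsim(J2^{2Js})^{d/\mu}$.
\end{proof}

\section{Sparse grids on product domains}\label{sec:sparse}
Let $\mu>2s$ and $s<\tau<\mu-s$. On $\Omega^n$, we consider the product kernel
with native space $\bH:=\cH^{\otimes n}$. We write
$\bH^t:=(\cH^t)^{\otimes n}$ with norm $\|\cdot\|_t$, and
$H^r_\mix:=(H^r)^{\otimes n}$. Constants may depend on $n$ and $t$. For
$\bj\in\mathbb N_0^n$, let $|\bj|:=j_1+\dots+j_n$. The sparse grid of level
$J\ge1$ is the union of the sets $X_{j_1}\times\dots\times X_{j_n}$ with
$|\bj|\le J$. It has $\sim2^{Jd}J^{n-1}$ points. Kernel interpolation on this
grid is the $\bH$-orthogonal projection
\[
 \widehat P_J:=\sum_{|\bj|\le J}Q_{\bj},\qquad
 Q_{\bj}:=Q_{j_1}\otimes\dots\otimes Q_{j_n},
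\]
see \cite[Section~3]{GHM}. We define $\widehat P_J^\epsilon$ in the same way
with $\widetilde Q_j:=\widetilde P_j-\widetilde P_{j-1}$, where
$\widetilde P_{-1}:=0$. As in \cite{GHM,HR}, it is evaluated by the combination
technique
\begin{equation}\label{eq:comb}
 \widehat P_J^\epsilon=\sum_{J-n<|\bj|\le J}(-1)^{J-|\bj|}\binom{n-1}{J-|\bj|}
 \widetilde P_{j_1}\otimes\dots\otimes\widetilde P_{j_n}.
\end{equation}
This is an algebraic identity, which holds for any sequence of linear operators.

\begin{theorem}\label{th:sparse}
Let the assumptions of Theorem~\ref{th:main} hold with $s<\tau<\mu-s$. For
$s\le t\le2s$, set
\[
 \rho_J(t):=\begin{cases}2^{-Jt}J^{(n-1)/2},&s\le t<2s,\\
 2^{-2Js}J^{n-1},&t=2s.\end{cases}
\]
\textup{(i)} For fixed $\epsilon\le\epsilon_0$, the kernel expansion
$\widehat P^\epsilon_Jf$ is computed from the values of $f$ on the sparse grid
with $\mathcal{O}(2^{Jd}J^{n-1})$ operations. Every $f\in\bH^t$ satisfies
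\[
 \|f-\widehat P_Jf\|_{L^2(\Omega^n)}\lesssim\rho_J(t)\|f\|_t,\qquad
 \|\widehat P_Jf-\widehat P_J^\epsilon f\|_{L^2(\Omega^n)}
 \lesssim\epsilon\,\rho_J(t)\|f\|_t.
\]
\textup{(ii)} We have
$\sup_{\|f\|_t\le1}\|f-\widehat P_Jf\|_{L^2(\Omega^n)}\sim\rho_J(t)$. The same
holds for $\widehat P_J^\epsilon$ if $\epsilon$ is sufficiently small,
independently of $J$.
\end{theorem}

\begin{proof}
(i) Since the maps $\widetilde P_j$ are linear, a term of \eqref{eq:comb} can
be applied in one direction after the other. By Theorem~\ref{th:main}, this
costs $\mathcal{O}(2^{|\bj|d})$ operations. There are $\mathcal{O}(J^{n-1})$ terms.

Let $D_j:=\epsilon^{-1}(\widetilde Q_j-Q_j)$. From \eqref{eq:QL2} and
\eqref{eq:main}, we get, for $f\in\cH$,
\begin{equation}\label{eq:details}
 \|Q_jf\|_{L^2}+\|D_jf\|_{L^2}\lesssim2^{-js}\eta_j.
\end{equation}
Let first $t<2s$. As $\tau>t-s$, Young's inequality and \eqref{eq:square} give
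$\sum_j2^{2j(t-s)}\eta_j^2\lesssim\|f\|_t^2$. Hence, for each choice
$A\in\{Q,\widetilde Q,D\}$, the map $f\mapsto(2^{jt}A_jf)_{j\ge0}$ is bounded
from $\cH^t$ to $\ell^2(L^2)$, uniformly in $\epsilon$. Tensor products of
bounded operators between Hilbert spaces are bounded. So, if
$A_{\bj}=A^{(1)}_{j_1}\otimes\dots\otimes A^{(n)}_{j_n}$ is built from any $n$
such choices, then $\sum_{\bj}2^{2t|\bj|}\|A_{\bj}f\|_{L^2}^2\lesssim\|f\|_t^2$
for $f\in\bH^t$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tail}
 \sum_{|\bj|>J}\|A_{\bj}f\|_{L^2}\lesssim
 \Big(\sum_{k>J}k^{n-1}2^{-2tk}\Big)^{1/2}\|f\|_t\lesssim\rho_J(t)\|f\|_t.
\end{equation}
For $t=2s$, \eqref{eq:details} and Lemma~\ref{lem:rates} give
$\|A_{\bj}f\|_{L^2}\lesssim2^{-2s|\bj|}\|f\|_{2s}$. Summation shows that the
left-hand side of \eqref{eq:tail} is again $\lesssim\rho_J(t)\|f\|_t$.

Both $P_j$ and $\widetilde P_j$ converge to the embedding $\cH^t\to L^2$ in the
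operator norm. Thus $f=\sum_{\bj}Q_{\bj}f=\sum_{\bj}\widetilde Q_{\bj}f$ in
$L^2(\Omega^n)$, and
\[
 f-\widehat P_Jf=\sum_{|\bj|>J}Q_{\bj}f,\qquad
 \widehat P_Jf-\widehat P_J^\epsilon f
 =\sum_{|\bj|>J}(\widetilde Q_{\bj}-Q_{\bj})f.
\]
By telescoping, $\widetilde Q_{\bj}-Q_{\bj}$ is $\epsilon$ times a sum of $n$
operators of the form $A_{\bj}$. This proves (i).

(ii) In view of (i), it suffices to prove the lower bound for $\widehat P_J$.
Let $g:=(I-\widehat P_J)(\cK1)^{\otimes n}$. This function vanishes on the
sparse grid, and
\begin{equation}\label{eq:rep}
 \int_{\Omega^n}(f-\widehat P_Jf)=(f,g)_{\bH},\qquad f\in\bH.
\end{equation}
The supremum of the right-hand side over $\|f\|_t\le1$ equals
$\|g\|_{H^r_\mix}$ with $r:=2s-t$. We have to show that this norm is
$\gtrsim\rho_J(t)$.

Put $b_j:=1-\sum_{y\in X_j}\beta(2^j(\cdot-y)/\delta)$. For a small fixed
$\delta>0$, we have $0\le b_j\le1$, $b_j=0$ on $X_j$,
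$\int_\Omega b_j\ge|\Omega|/2$, and $\|b_j\|_{H^m}\lesssim2^{jm}$. Consider
\[
 b:=\sum_{|\bj|=J}b_{j_1}\otimes\dots\otimes b_{j_n}.
\]
If $|\boldsymbol i|\le J=|\bj|$, then $i_\nu\le j_\nu$ for some $\nu$. Hence
$b$ vanishes on the sparse grid. By \eqref{eq:J}, the map
$(c_j)\mapsto\sum_jc_j2^{-js}b_j$ is bounded from $\ell^2$ to $H^s$. Its tensor
power gives $\|b\|_{\bH}\lesssim2^{Js}J^{(n-1)/2}$, while $\int b\gtrsim J^{n-1}$.
Inserting $f=b$ and $f=g$ into \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:glow}
 \|g\|_{\bH}\gtrsim2^{-Js}J^{(n-1)/2},\qquad
 \|g\|_{L^2}\gtrsim\int_{\Omega^n}g=\|g\|_{\bH}^2.
\end{equation}
This settles the cases $t=s$ and $t=2s$.

For $0<r<s$, choose $r_1$ with $\max\{r,d/2\}<r_1<s$. For $t=s$, the proof of
the first estimate in (i) uses only \eqref{eq:zeros} and orthogonality. It
therefore applies to the native space $H^{r_1}$ as well. Since $g$ vanishes on
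the sparse grid, it shows that
$\|g\|_{L^2}\lesssim2^{-Jr_1}J^{(n-1)/2}\|g\|_{H^{r_1}_\mix}$. Together with
\eqref{eq:glow}, this gives
\[
 \|g\|_{H^{r_1}_\mix}\gtrsim2^{-J(s-r_1)}\|g\|_{\bH}.
\]
Write $s-r_1=\theta(s-r)$ with $0<\theta<1$. The interpolation inequality
$\|g\|_{H^{r_1}_\mix}\lesssim\|g\|_{H^r_\mix}^\theta\|g\|_{\bH}^{1-\theta}$
then implies
\[
 \|g\|_{H^r_\mix}\gtrsim2^{-J(s-r)}\|g\|_{\bH}\gtrsim2^{-Jt}J^{(n-1)/2}.
 \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
For standard kernels of smoothness $\mu>2s$, kernel interpolation on
quasi-uniform sites can be carried out to discretization accuracy in linear
complexity, in any dimension and on any bounded Lipschitz domain. For
$s<\mu\le2s$, deterministic methods cannot achieve the doubled rate at linear
cost, and the optimal exponent of the cost is $2s/\mu$. For $\mu>2s$, the
scheme also realizes the exact worst-case order of sparse grid kernel
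interpolation at linear cost.

These results are asymptotic. The level gap $L$ from \eqref{eq:L} and the
constants in the cost may be large, they depend on $d$ and $n$, and we have not
tested the scheme numerically. For $s<\mu\le2s$, a factor $N^\delta$ remains
between our upper and lower bounds.

\end{document}
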